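\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{fullpage}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{ex}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fb}{\overline{\mathbb{F}}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\Ga}{\alpha}
\newcommand{\Gg}{\gamma}
\newcommand{\wt}{{\rm wt}}


\begin{document}

\title{The List Size of Cyclic Reed-Solomon Codes in the Symbol-Pair Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Xing and Yuan showed that a Reed-Solomon code of Hamming distance $d$, evaluated at successive powers of a primitive element of $\F_q$, can be list decoded from about $2d/3$ pair errors with lists of size $q$. We study how far this radius can be increased when the length is $q-1$. Fix $\theta=1-\epsilon\in(0,1)$, fix a sufficiently large $d$, and let $q$ grow. Firstly, we show that every list at radius $\theta d$ has size $O_d(q^{1/\epsilon})$, and size $O_d(q)$ if $\theta<7/10$. Secondly, we construct lists of size $\Omega_d(q)$ if $\theta>3/4$, of size $\Omega_d(q^2)$ if $\theta>8/9$, and of size $\Omega_d(q^{\lfloor 1/(6\epsilon)\rfloor})$ in general. Thus, in this regime, the exponent of the list size is $\Theta(1/\epsilon)$ for small $\epsilon$, in every characteristic and for every primitive element. Finally, we lift the examples to arbitrarily long codes over extension fields with a small constant relative distance $\delta$, where they give lists of size $\Omega_\epsilon(\delta^{-\lfloor 1/(6\epsilon)\rfloor})$.
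\end{abstract}

\section{Introduction}

A symbol-pair read channel \cite{CB} returns the overlapping pairs of adjacent symbols of a stored word. The pair distance between two words is the number of these pairs in which they differ. A burst of $\ell$ symbol errors corrupts $\ell+1$ pairs, so the metric charges one unit for each wrong symbol and one more for each burst. In particular, it depends on the order of the coordinates.

Liu, Xing and Yuan \cite{LXY} began the study of list decoding in this metric. They considered the Reed-Solomon code of dimension $k$ whose evaluation points are $1,\Gg,\Gg^2,\ldots,\Gg^{n-1}$, in this order, where $\Gg$ is a primitive element of $\F_q$. Write $d=n-k+1$ for its Hamming distance. They gave an algorithm that corrects $\frac23(d-3)$ pair errors with a list of size at most $q$ \cite[Theorem 4]{LXY}. The theorem holds for every $k$. Its advantage is greatest at high rate, where the Johnson-type bound only reaches about $d/2$.

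This paper asks whether the constant $2/3$ can be replaced by any constant below $1$. For length $n=q-1$ we show that it cannot, even if the list size $q$ is replaced by any fixed power of $q$. For fixed $d$ we also determine, up to a constant factor and rounding, which power of $q$ is needed.

\subsection*{Previous results}

The pair-read version of the above code is a Parvaresh-Vardy code \cite{PV}, by the argument of Guruswami and Rudra \cite{GR}. Trivariate interpolation therefore reaches the relative radius $1-R^{2/3}$ at rate $R$. When $d=o(n)$, this is again $(2/3+o(1))d$ errors.

Several results suggest that small lists might persist up to $(1-\epsilon)d$ errors. Roth and Vontobel \cite{RV} proved that lists of size $O(1/\epsilon)$ suffice for Reed-Solomon codes if the errors form a single burst. The same list size, which is the one allowed by the generalized Singleton bound \cite{ST}, is attained in the Hamming metric by generic Reed-Solomon codes \cite{BGM}. It is also attained by folded Reed-Solomon codes with a large folding parameter \cite{CZ}; see also \cite{Sr}. Moreover, for $\tau<d$ a pair ball of radius $\tau$ contains on average at most $2^\tau q^{\tau-d+1}\le 2^\tau$ codewords (Remark~\ref{rmk:average}). So for fixed $d$ the averaging argument of \cite[Theorem 1]{LXY} cannot produce a list that grows with $q$.

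In the Hamming metric, Reed-Solomon codes over prime fields are now known to have polynomial lists up to capacity \cite{BCP,Je}. These bounds pass to the pair metric, but they require a gap to capacity proportional to $n$, and do not cover $d=o(n)$. Large Hamming lists were constructed in \cite{BKR}, and at constant rate in \cite{AGG,Zhu}. Such lower bounds do not pass to the pair metric, because a pair ball is smaller than the Hamming ball of the same radius. The lists of \cite{BKR} are adapted to the pair metric in \cite[Example 1]{LXY}, but only after the coordinates are put in a different order. For the order $1,\Gg,\Gg^2,\ldots$, we know of no earlier example with unbounded lists at radius $(1-\epsilon)d$ for a fixed $\epsilon>0$.

\subsection*{Our results}

Let $n=q-1$, and let $L_q(d,\tau)$ be the largest number of codewords in a pair ball of radius $\tau$. For $1\le\tau<d$, let $\kappa=\kappa(d,\tau)$ be the largest integer satisfying
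\begin{equation}\label{eq:kappa}
\kappa\,(d-\tau+\kappa-1)\le\tau .
\end{equation}
Up to rounding, $\kappa$ has the order of $\min\{\tau/(d-\tau),\sqrt{\tau}\}$. We prove in Theorems~\ref{thm:upper} and~\ref{thm:tight} that
\begin{equation}\label{eq:main}
\frac{1}{\tau!}\;q^{\lfloor\kappa/7\rfloor}\;\le\;L_q(d,\tau)\;\le\;6^{\tau}q^{\kappa}.
\end{equation}
The upper bound holds for every $q$, and the lower bound for every $q\ge\tau^{8\tau}$. Both hold for every primitive element.

For $\tau=\lfloor\theta d\rfloor$ with $\theta\in(0,1)$ fixed, we obtain the sharper estimates below. The lower bounds assume that $d$ is large in terms of $\theta$ and that $q$ is large in terms of $d$.
\begin{center}
\begin{tabular}{l|l}
radius & list size $L_q(d,\lfloor\theta d\rfloor)$\\ \hline
$\theta<2/3$ & at most $2$\\
$\theta<7/10$ & $O_d(q)$\\
$\theta>3/4$ & $\Omega_d(q)$\\
$\theta>8/9$ & $\Omega_d(q^2)$\\
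$\theta=1-\epsilon$ & $\Omega_d(q^{\lfloor1/(6\epsilon)\rfloor})$ and $O_d(q^{1/\epsilon})$
\end{tabular}
\end{center}
Hence the constant $2/3$ of \cite{LXY} can be raised to any constant below $7/10$ if one allows a factor $2^{O(d)}$ in the list size, and it cannot be raised above $8/9$. The first line of the table adapts known arguments for folded codes \cite{CZ,Sr} and is included for comparison.

Our upper bounds are combinatorial. Because of the factor $6^\tau$, they are polynomial in $q$ only when $\tau=O(\log q)$. The examples also extend to codes of large distance (Theorem~\ref{thm:long}). At a constant rate, however, the lists we obtain do not grow with the length.

The examples rest on a simple observation. The roots of $P(X)P(\Gg X)$ come in adjacent pairs, so they are cheap error locations. Suppose that the values of $P$ along an interval of coordinates are multiplied alternately by $u$ and $u^{-1}$. Then the values of $P(X)P(\Gg X)$ inside that interval do not change. Each interval thus gives one free parameter in a family of minimum-weight codewords that agree on the intervals. For the upper bound, we let the bursts move over the algebraic closure. We then bound the tangent space of the set of errors with a given syndrome, using the folded Wronskian of Guruswami and Kopparty \cite{GK}.

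\subsection*{Organization}

Section 2 fixes the notation and collects the tools. Section 3 proves the upper bounds on the list size. Section 4 constructs the large lists and derives the lower bounds.

\section{Preliminaries}

Throughout, $q$ is a prime power, $\Fb$ is an algebraic closure of $\F_q$, $n=q-1$, and $\Gg$ is an arbitrary primitive element of $\F_q$. We regard a word of length $n$ as a function $y:\F_q^*\to\F_q$ whose $i$th coordinate is $y(\Gg^i)$. The coordinate that cyclically follows $x$ is then $\Gg x$.

\begin{defn}(Pair Distance)
The pair weight of a word $e$ is
\[
\wt_{\sf P}(e)=|\{x\in\F_q^*:(e(x),e(\Gg x))\ne(0,0)\}|,
\]
and the pair distance between $y$ and $c$ is $d_{\sf P}(y,c)=\wt_{\sf P}(y-c)$.
\end{defn}

A \emph{run} of length $\ell$ is a set $\{\Ga,\Ga\Gg,\ldots,\Ga\Gg^{\ell-1}\}$. If $0<\wt_{\sf P}(e)<n$, the support of $e$ splits uniquely into maximal runs. If there are $r$ of them and their total length is $w$, then
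\begin{equation}\label{eq:runs}
\wt_{\sf P}(e)=w+r .
\end{equation}

\begin{defn}(List Size)
For $1\le d\le n$, let $\mC_q(d)$ be the Reed-Solomon code formed by the evaluations on $\F_q^*$ of the polynomials over $\F_q$ of degree at most $n-d$. For an integer $\tau\ge0$, put
\[
L_q(d,\tau)=\max_{y}|\{c\in\mC_q(d):d_{\sf P}(y,c)\le\tau\}| .
\]
\end{defn}

The code $\mC_q(d)$ has dimension $n-d+1$ and Hamming distance $d$. We omit $\Gg$ from the notation, since our statements hold for every choice of it. As is well known, a word $c$ lies in $\mC_q(d)$ if and only if
\begin{equation}\label{eq:checks}
\sum_{x\in\F_q^*}c(x)x^h=0\qquad\text{for }1\le h\le d-1 .
\end{equation}

\begin{lemma}\label{lem:residue}
Let $A\in\F_q[X]$ have degree at least $d$, and suppose that all its roots are simple and lie in $\F_q^*$. Then the word equal to $1/(xA'(x))$ at each root $x$ of $A$, and to $0$ elsewhere, belongs to $\mC_q(d)$.
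\end{lemma}
\begin{proof}
Let $1\le h\le d-1$. By Lagrange interpolation at the roots of $A$, the sum $\sum_{A(x)=0}x^{h-1}/A'(x)$ is a scalar multiple of the coefficient of $X^{\deg A-1}$ in $X^{h-1}$. This coefficient is zero, so \eqref{eq:checks} holds.
\end{proof}

The next lemma is the folded Wronskian argument of \cite{GK}. We give the proof in order to have the exact constant.

\begin{lemma}\label{lem:wronskian}
Let $\mW\subseteq\Fb[X]$ be a vector space of dimension $K\ge1$ whose elements have degree at most $D<n$. For $\xi\in\Fb^*$, put
\[
\nu(\xi)=\dim\{W\in\mW:W(\xi)=W(\Gg\xi)=\cdots=W(\Gg^{K-1}\xi)=0\}.
\]
Then $\sum_{\xi\in\Fb^*}\nu(\xi)\le K(D-K+1)$.
\end{lemma}
\begin{proof}
For a basis $W_0,\ldots,W_{K-1}$, let $\Phi(X)=\det(W_i(\Gg^jX))_{0\le i,j<K}$. A change of basis multiplies $\Phi$ by a nonzero constant. Choose first a basis with distinct degrees $D_i$. The elements $\Gg^{D_i}$ are distinct, so the coefficient of $X^{\sum D_i}$ in $\Phi$ is a nonzero multiple of a nonzero Vandermonde determinant. Hence $\Phi\ne0$ and $\deg\Phi\le KD-\binom K2$. Choosing instead a basis with distinct orders of vanishing at $0$, we see that $X^{\binom K2}$ divides $\Phi$. So $\Phi$ has at most $K(D-K+1)$ nonzero roots, counted with multiplicity. At $X=\xi$ the matrix has corank $\nu(\xi)$, and therefore $\Phi$ vanishes there to order at least $\nu(\xi)$.
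\end{proof}

The degree of a closed subset of $\Fb^N$ means the sum of the degrees of all its irreducible components. We use the following facts.

\begin{prop}\label{prop:geometry}
Let $V\subseteq\Fb^N$ be closed, of dimension $K$ and degree $E$.
\begin{enumerate}
\item[(i)] (See \cite{He}.) The intersection of $V$ with a hypersurface of degree $D$ has degree at most $ED$.
\item[(ii)] (See \cite[Proposition 2.3]{HS}.) The intersection of $V$ with any number of hypersurfaces of degree at most $D$ has degree at most $ED^{K}$. In particular, $|V\cap\F_q^N|\le Eq^K$.
\item[(iii)] (Explicit Lang-Weil bound, see \cite[Theorem 7.1]{CM}.) If $V$ is irreducible over $\Fb$ and defined over $\F_q$, $K\ge1$ and $q>2(K+1)E^2$, then
\[
\bigl|\,|V\cap\F_q^N|-q^K\bigr|\le(E-1)(E-2)q^{K-1/2}+5E^{13/3}q^{K-1}.
\]
\end{enumerate}
\end{prop}

\begin{rmk}\label{rmk:average}
At most $\binom{w-1}{r-1}n^rq^w$ words have a support of size $w$ with $r$ maximal runs. By \eqref{eq:runs}, a pair ball of radius $\tau<d$ therefore contains at most $2^\tau q^\tau$ words. Averaged over its center, it contains at most $2^\tau q^{\tau-d+1}$ codewords of $\mC_q(d)$.
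\end{rmk}

\section{Upper bounds on the list size}

In this section $1\le\tau<d\le n$. We fix a word $y$ and put $s_h=\sum_xy(x)x^h$ for $1\le h\le d-1$. By \eqref{eq:checks}, the codewords $c$ correspond bijectively to the errors $e=y-c$ that satisfy $\sum_xe(x)x^h=s_h$ for these $h$.

\subsection{Errors with prescribed run lengths}

Fix positive integers $\ell_1,\ldots,\ell_r$ with sum $w$, where $w+r\le\tau$. For $\Ga\in\Fb^r$, write
\[
x_{ij}=\Ga_i\Gg^j\quad(1\le i\le r,\ 0\le j<\ell_i),\qquad \Lambda_\Ga(X)=\prod_{i,j}(X-x_{ij}).
\]
Let $U\subseteq\Fb^r$ be the open set on which the $w$ elements $x_{ij}$ are distinct and nonzero. Define
\[
Z=\Bigl\{(\Ga,e)\in U\times(\Fb^*)^w:\ \sum_{i,j}e_{ij}x_{ij}^h=s_h\ \text{ for }1\le h\le d-1\Bigr\}.
\]
An error whose maximal runs, listed in some order, have lengths $\ell_1,\ldots,\ell_r$ gives a point of $Z$ with coordinates in $\F_q$.

\begin{lemma}\label{lem:tangent}
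If $Z$ is nonempty, then its dimension $K$ satisfies
\begin{equation}\label{eq:tangent}
K(d-\tau+K-1)\le\tau-2r .
\end{equation}
\end{lemma}
\begin{proof}
The left side of \eqref{eq:tangent} is increasing on the nonnegative integers. It therefore suffices to prove \eqref{eq:tangent} when $K$ is the dimension of the kernel of the Jacobian matrix of the defining equations at an arbitrary point $(\Ga,e)\in Z$. Since $2r\le w+r\le\tau$, we may assume $K\ge1$.

Let $(\dot\Ga,\dot e)$ lie in this kernel, and put $v_i=\dot\Ga_i/\Ga_i$. Then
\[
\sum_{i,j}(\dot e_{ij}+h\,e_{ij}v_i)\,x_{ij}^h=0\qquad\text{for }1\le h\le d-1 .
\]
For every $h\ge1$, the sum on the left is the coefficient of $X^{-h}$ in the expansion at infinity of
\[
F(X)=\sum_{i,j}\left(\frac{\dot e_{ij}\,x_{ij}}{X-x_{ij}}+\frac{e_{ij}v_i\,x_{ij}X}{(X-x_{ij})^2}\right).
\]
Hence $F$ vanishes at infinity to order at least $d$. So $W=F\Lambda_\Ga^2$ is a polynomial of degree at most $D=2w-d<n$. Its values at the roots of $\Lambda_\Ga$ are
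\begin{equation}\label{eq:values}
W(x_{ij})=v_i\cdot e_{ij}\,x_{ij}^2\,\Lambda_\Ga'(x_{ij})^2 .
\end{equation}
The factor multiplying $v_i$ is nonzero and does not depend on $(\dot\Ga,\dot e)$. If $W=0$, then \eqref{eq:values} gives $v=0$, and the formula for $F$ then gives $\dot e=0$. Thus the polynomials $W$ form a space $\mW$ of dimension $K$.

Let $I=\{x_{ij}:j\le\ell_i-2\}$, a set of size $w-r$. In \eqref{eq:values}, the number $v_i$ is the same along a whole run. So for $x\in I$, evaluation at $\Gg x$ is a scalar multiple of evaluation at $x$, as a linear form on $\mW$. In the notation of Lemma~\ref{lem:wronskian}, this implies
\[
\nu(\xi)\ge|\{0\le j\le K-2:\Gg^j\xi\in I\}| .
\]
Summing over $\xi\in\Fb^*$ and applying that lemma, we get
\[
(K-1)(w-r)\le K(2w-d-K+1),
\]
that is, $K(d-w-r+K-1)\le w-r$. Since $w+r\le\tau$, inequality \eqref{eq:tangent} follows.
\end{proof}

\begin{lemma}\label{lem:count}
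If $Z$ is nonempty, then at most $w^rq^{\dim Z}$ of its points have all coordinates in $\F_q$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the linear form on the span of $X,\ldots,X^{d-1}$ given by $\sigma(X^h)=s_h$. Put
\[
Y=\{\Ga\in\Fb^r:\sigma(X^h\Lambda_\Ga)=0\text{ for }1\le h\le d-1-w\}.
\]
These equations have degree at most $w$ in $\Ga$, so $\deg Y\le w^r$ by Proposition~\ref{prop:geometry}(ii).

For $\Ga\in U$, the evaluations at the $x_{ij}$ are independent linear forms on this span, because $w<d$. Their common kernel is spanned by the above polynomials $X^h\Lambda_\Ga$. Hence $\Ga\in Y$ if and only if $\sigma$ is a linear combination of these evaluations. The coefficients $e_{ij}$ are then unique, and Cramer's rule expresses them as regular functions on $U$. The projection $(\Ga,e)\mapsto\Ga$ therefore identifies $Z$ with an open subset of $Y$. The closure of this subset is a union of components of $Y$. It has dimension $\dim Z$ and degree at most $w^r$, and Proposition~\ref{prop:geometry}(ii) completes the proof.
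\end{proof}

\subsection{A bound for every radius below the distance}

\begin{theorem}\label{thm:upper}
Let $1\le\tau<d\le q-1$, and let $\kappa$ be the largest integer satisfying \eqref{eq:kappa}. Then
\[
L_q(d,\tau)\le6^\tau q^{\kappa}.
\]
In particular, if $\tau\le(1-\epsilon)d$, then $L_q(d,\tau)\le6^\tau q^{(1-\epsilon)/\epsilon}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:tangent}, every set $Z$ has dimension at most $\kappa$. For given $w$ and $r$, there are $\binom{w-1}{r-1}$ sequences $(\ell_1,\ldots,\ell_r)$. A nonzero error with $r$ maximal runs is counted $r!$ times in the corresponding sets $Z$, once for each order of its runs. Using Lemma~\ref{lem:count} and $w^r/r!\le3^w$, we bound the number of errors of pair weight at most $\tau$ by
\[
1+\sum_{w=1}^{\tau-1}\sum_{r=1}^{w}\binom{w-1}{r-1}\frac{w^r}{r!}\,q^\kappa\le q^\kappa\sum_{w=0}^{\tau-1}6^w\le6^\tau q^\kappa .
\]
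The last assertion follows from $\kappa\le\tau/(d-\tau)$.
\end{proof}

\begin{rmk}
For fixed $d$, a Hamming ball of radius $\tau$ contains $\Theta_d(q^{2\tau-d+1})$ codewords on average. So in the Hamming metric the exponent at radius $\theta d$ grows linearly with $d$ as soon as $\theta>1/2$. In the pair metric it is bounded in terms of $\theta$ alone.
\end{rmk}

\begin{rmk}
As in \cite{LXY}, the center of a ball is a word. The channel itself may return any sequence of pairs, in which the two readings of a coordinate can disagree. If some codeword has at most $\tau$ wrong pairs, there are at most $2\tau$ such coordinates. Selecting one reading of each gives at most $4^\tau$ words. Every codeword with at most $\tau$ wrong pairs is within pair distance $\tau$ of one of them, obtained by selecting a correct reading wherever there is one. So Theorem~\ref{thm:upper} holds for arbitrary channel outputs with $24^\tau$ in place of $6^\tau$.
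\end{rmk}

\subsection{Radii close to two thirds of the distance}

\begin{theorem}\label{thm:small}
Let $1\le\tau<d\le q-1$.
\begin{enumerate}
\item[(i)] If $\tau<2d/3$, then $L_q(d,\tau)\le2$.
\item[(ii)] If $\tau<7d/10$, then $L_q(d,\tau)\le(6^\tau+3)\,q$.
\end{enumerate}
\end{theorem}
\begin{proof}
We start with two observations of the kind used for folded codes in \cite{CZ,Sr}.

Suppose that $L$ codewords of the list lie on an affine line. The direction of the line is a nonzero codeword, so it has at least $d$ nonzero pairs. At each of these pairs, at most one of the $L$ codewords agrees with $y$. Hence
\begin{equation}\label{eq:line}
L\tau\ge(L-1)d .
\end{equation}

Next, take $b+1$ affinely independent codewords. Suppose that each of them differs from $y$ on at most $\tau'$ of the $n$ windows $\{x,\Gg x,\ldots,\Gg^{b-1}x\}$. Let $\mW$ be the $b$-dimensional space spanned by the differences of their polynomials. If $m(x)$ of the codewords agree with $y$ on the whole window at $x$, then $\nu(x)\ge m(x)-1$. Lemma~\ref{lem:wronskian} gives $(b+1)(n-\tau')-n\le b(n-d)$, so
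\begin{equation}\label{eq:simplex}
(b+1)\tau'\ge bd .
\end{equation}

Part (i) follows from \eqref{eq:line} with $L=3$ and \eqref{eq:simplex} with $b=2$.

For part (ii), consider first the errors with $r\le d/20$ maximal runs, including the zero error. Each meets at most $w+2r\le\tau+d/20<3d/4$ windows of length $3$. By \eqref{eq:simplex} with $b=3$, the corresponding codewords lie in an affine plane over $\F_q$. This plane is a union of $q$ lines, and by \eqref{eq:line} each line contains at most three of the codewords. So there are at most $3q$ such errors.

Now let $r>d/20$. If $\dim Z\ge2$, then \eqref{eq:tangent} gives $3\tau\ge2d+2r>21d/10$, contrary to the assumption. Hence $\dim Z\le1$, and the count in the proof of Theorem~\ref{thm:upper} bounds the number of these errors by $6^\tau q$.
\end{proof}

\section{Large lists of Reed-Solomon codewords}

\subsection{Codewords that agree on a fixed set}

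Fix integers $a\ge1$, $\ell\ge2$ and $M\ge1$, and put
\begin{equation}\label{eq:parameters}
K=a(\ell-1),\qquad B=(\ell+1)(a\ell-1),\qquad r=(a\ell-1)M .
\end{equation}
In this subsection and the next, $\tau$ is an integer with $\tau\ge BM=(\ell+1)r$, and $q\ge\tau^{8\tau}$. Note that $K\le r\le\tau/3$.

Cut the set $S=\{\Gg^i:0\le i<a\ell M\}$ into $a$ blocks of $\ell M$ consecutive coordinates. Split each block into $\ell$ classes according to the exponent modulo $\ell$:
\[
S_{b,c}=\{\Gg^{(b-1)\ell M+c+\ell j}:0\le j<M\},\qquad1\le b\le a,\quad0\le c<\ell .
\]
The polynomial
\[
G_{b,c}(X)=\prod_{s\in S\setminus S_{b,c}}(X-s)
\]
has degree $r$. It has no zero on $S_{b,c}$ and vanishes on all the other classes. Let $T$ be the set of $x\in S$ such that $x,\Gg x,\ldots,\Gg^{\ell-1}x$ lie in a single block. Then $|T|=a\ell M-K$.

Introduce $K$ variables $t=(t_{b,c})$, where $1\le b\le a$ and $1\le c<\ell$. Put $\pi_b=\prod_ct_{b,c}$ and $\rho=\prod_b\pi_b$, and attach a monomial to each class by
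\[
u_{1,0}=1,\qquad u_{1,1}=t_{1,1}\,\frac{\rho}{\pi_1},\qquad u_{b,0}=\frac{\rho}{\pi_b}\quad(b\ge2),\qquad u_{b,c}=t_{b,c}\quad\text{otherwise}.
\]
We use three properties of these monomials.
\begin{enumerate}
\item[(U1)] For every $b$, we have $\prod_{c=0}^{\ell-1}u_{b,c}=\rho$.
\item[(U2)] The monomials are pairwise distinct, and all but $u_{1,0}$ vanish at $t=0$.
\item[(U3)] A point $t$ with $\rho(t)\ne0$ is determined by the values $u_{b,c}(t)$.
\end{enumerate}
Only the distinctness needs comment. The monomials that contain $t_{1,1}$ are $u_{1,1}$ and the $u_{b,0}$ with $b\ge2$. Among these, $u_{b,0}$ is the only one that omits $t_{b,1}$. The remaining monomials are $1$ and distinct single variables.

Now define
\[
P_t(X)=\sum_{b,c}u_{b,c}(t)\,G_{b,c}(X),\qquad\Lambda_t(X)=\prod_{j=0}^{\ell-1}P_t(\Gg^jX).
\]
We call $t\in\F_q^K$ \emph{good} if $\rho(t)\ne0$ and $\Lambda_t$ has $\ell r$ distinct roots in $\F_q^*$. Since $P_t(1)=G_{1,0}(1)\ne0$, the polynomial $\Lambda_t$ is nonzero of degree at most $\ell r$. So for good $t$ these are all its roots, and they are simple.

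\begin{lemma}\label{lem:family}
Let $d\le(B+1)M-K$. There are a word $y$ and pairwise distinct codewords $c_t\in\mC_q(d)$, one for each good $t$, such that $d_{\sf P}(y,c_t)\le BM$.
\end{lemma}
\begin{proof}
For $s\in S_{b,c}$ we have
\begin{equation}\label{eq:onS}
P_t(s)=u_{b,c}(t)\,G_{b,c}(s).
\end{equation}
If $x\in T$, then the points $x,\Gg x,\ldots,\Gg^{\ell-1}x$ represent each class of one block exactly once. By (U1),
\begin{equation}\label{eq:onT}
\Lambda_t(x)=\rho(t)H(x)\qquad\text{for }x\in T,
\end{equation}
where $H(x)$ is nonzero and does not depend on $t$. Put $\Pi(X)=\prod_{x\in T}(X-x)$. Define $y$ by
\[
y(x)=\frac1{x\,\Pi'(x)H(x)}\quad\text{for }x\in T,\qquad y(x)=0\quad\text{otherwise}.
\]

Let $t$ be good. By \eqref{eq:onT}, no root of $\Lambda_t$ lies in $T$. So $A_t=\Pi\Lambda_t/\rho(t)$ has only simple roots, all in $\F_q^*$. Its degree is
\[
|T|+\ell r=(B+1)M-K\ge d .
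\]
Let $c_t$ be the codeword attached to $A_t$ by Lemma~\ref{lem:residue}. For $x\in T$, equation \eqref{eq:onT} gives $A_t'(x)=\Pi'(x)H(x)$, and hence $c_t(x)=y(x)$. Thus $y-c_t$ is supported on the roots of $\Lambda_t$. These are the points $\Gg^{-j}\Ga$ with $P_t(\Ga)=0$ and $0\le j<\ell$. They form $r$ runs of length $\ell$, so $d_{\sf P}(y,c_t)\le(\ell+1)r=BM$.

Suppose that $c_t=c_{t'}$ for good $t$ and $t'$. Then $\Lambda_t$ and $\Lambda_{t'}$ have the same roots. For $x\in\F_q^*$, let $\mu(x)$ be the order of $P_t/P_{t'}$ at $x$. We have $\sum_{j<\ell}\mu(\Gg^jx)=0$ for all $x$, and therefore $\mu(\Gg^\ell x)=\mu(x)$. If $\mu$ were nonzero, its support would have at least $n/\ell>2r$ points, which is impossible. So $P_t$ and $P_{t'}$ are proportional. They have the same nonzero value at $1$, so they are equal. Now \eqref{eq:onS} and (U3) give $t=t'$.
\end{proof}

\subsection{Counting the good parameters}

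It remains to show that many $t$ are good. We use the standard principle that one separable, completely split member of a family of polynomials forces many others to split; see \cite{Mi} for an earlier use in coding theory. Here that member is $P_0=G_{1,0}$.

\begin{lemma}\label{lem:split}
At least $q^K/(2\cdot r!)$ points $t\in\F_q^K$ are good.
\end{lemma}
\begin{proof}
Let $S'=S\setminus S_{1,0}$, the set of the $r$ roots of $P_0$. Let $\lambda(t)=\sum_{b,c}u_{b,c}(t)$ be the coefficient of $X^r$ in $P_t$, so that $\lambda(0)=1$. In the space with coordinates $t$ and $\Ga=(\Ga_s)_{s\in S'}$, consider the closed set $V$ defined by
\begin{equation}\label{eq:factor}
P_t(X)=\lambda(t)\prod_{s\in S'}(X-\Ga_s).
\end{equation}
This is a system of $r$ equations over $\F_q$, each of degree at most $K+r\le\tau$. By Proposition~\ref{prop:geometry}(i), $\deg V\le\tau^\tau$.

The point $p$ given by $t=0$ and $\Ga_s=s$ lies on $V$. The elements of $S'$ are distinct, so the Jacobian matrix with respect to $\Ga$ is invertible at $p$. Hence $p$ is a smooth point and lies on a unique irreducible component $V_0$ of $V$, of dimension $K$. The Frobenius map fixes $p$, so it preserves $V_0$. Thus $V_0$ is defined over $\F_q$. Moreover, the completed local ring of $V_0$ at $p$ is $\Fb[[t]]$. In this ring, $\Ga_s$ is a power series with constant term $s$.

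We claim that the $\ell r$ power series $\Gg^{-j}\Ga_s$, with $s\in S'$ and $0\le j<\ell$, are pairwise distinct. Let $s\in S'\cap S_{b,c}$ and put $X=s$ in \eqref{eq:factor}. All factors on the right other than $s-\Ga_s$ are units. By \eqref{eq:onS},
\begin{equation}\label{eq:unit}
s-\Ga_s=(\text{a unit of }\Fb[[t]])\cdot u_{b,c}.
\end{equation}
Two of the series with the same $j$ have different constant terms. Any other coincidence can be written as $\Ga_{s'}=\Gg^j\Ga_s$ with $1\le j<\ell$. Comparing constant terms gives $s'=\Gg^js$, and so
\[
s'-\Ga_{s'}=\Gg^j(s-\Ga_s).
\]
By \eqref{eq:unit}, the monomials of the classes of $s$ and $s'$ differ by a unit, so they are equal. By (U2), $s$ and $s'$ lie in the same class. On the other hand, since $n>a\ell M+\ell$, their exponents in $[0,a\ell M)$ differ by exactly $j$, which is not a multiple of $\ell$. This contradiction proves the claim.

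Let $\Delta$ be the product of $\rho$, $\lambda$, all the $\Ga_s$, and the $\binom{\ell r}2$ differences of the $\Gg^{-j}\Ga_s$. It is a polynomial of degree at most $3r+(\ell r)^2\le\tau^2$. By the claim it is nonzero in $\Fb[[t]]$, so it does not vanish identically on $V_0$. By Proposition~\ref{prop:geometry}(i) and (ii), it vanishes at no more than $\tau^{\tau+2}q^{K-1}$ of the $\F_q$-points of $V_0$.

Since $q\ge\tau^{8\tau}$ and $\tau\ge3$, Proposition~\ref{prop:geometry}(iii) applies to $V_0$. The number of $\F_q$-points of $V_0$ with $\Delta\ne0$ is therefore at least
\[
q^K\left(1-\frac{\tau^{2\tau}}{\sqrt q}-\frac{5\tau^{13\tau/3}+\tau^{\tau+2}}{q}\right)\ge\frac{q^K}2 .
\]
At each such point $t$ is good. By \eqref{eq:factor}, each good $t$ comes from at most $r!$ points.
\end{proof}

Lemmas~\ref{lem:family} and~\ref{lem:split}, together with $2\cdot r!\le\tau!$, give the following result.

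\begin{theorem}\label{thm:lower}
Let $a,M\ge1$ and $\ell\ge2$ be integers, and put $K=a(\ell-1)$ and $B=(\ell+1)(a\ell-1)$. If
\[
\tau\ge BM,\qquad 1\le d\le(B+1)M-K\qquad\text{and}\qquad q\ge\tau^{8\tau},
\]
then $L_q(d,\tau)\ge q^K/\tau!$.
\end{theorem}

\begin{ex}
Take $a=1$ and $\ell=M=2$. Then $T=\{1,\Gg,\Gg^2\}$ and
\[
P_t(X)=(X-\Gg)(X-\Gg^3)+t\,(X-1)(X-\Gg^2).
\]
Each good $t$ gives a codeword of weight $7$ in the Reed-Solomon code of length $q-1$ and dimension $q-7$. All these codewords have the same first three symbols. The other four nonzero symbols form two adjacent pairs. For large $q$, a ball of pair radius $6$ thus contains at least $q/4$ codewords, while an average ball of that radius contains a bounded number.
\end{ex}

\subsection{Consequences for the list decoding radius}

We first show that the exponent in Theorem~\ref{thm:upper} has the right order.

\begin{theorem}\label{thm:tight}
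Let $1\le\tau<d\le q-1$ and $q\ge\tau^{8\tau}$, and let $\kappa$ be the largest integer satisfying \eqref{eq:kappa}. Then $L_q(d,\tau)\ge q^{\lfloor\kappa/7\rfloor}/\tau!$.
\end{theorem}
\begin{proof}
Put $K=\lfloor\kappa/7\rfloor$ and $g=d-\tau$. We may assume $K\ge1$. Take $a=K$ and $\ell=2$, so that $B=6K-3$, and let $M=\lfloor\tau/B\rfloor$. Since $g+7K\ge7$, we have
\[
B(g+7K)\le7K(g+7K-1)\le\kappa(g+\kappa-1)\le\tau .
\]
Hence $M\ge g+7K$, and
\[
(B+1)M-K\ge(\tau-B)+(g+7K)-K\ge d .
\]
So Theorem~\ref{thm:lower} applies.
\end{proof}

When the radius is a fixed fraction of the distance, we get better constants.

\begin{theorem}\label{thm:theta}
Let $\theta\in(0,1)$ and the integer $K\ge1$ satisfy one of the following conditions:
\begin{enumerate}
\item[(i)] $K=1$ and $\theta>3/4$;
\item[(ii)] $K=2$ and $\theta>8/9$;
\item[(iii)] $\theta>1-1/(6K-2)$.
\end{enumerate}
Then for all sufficiently large $d$ and all $q\ge d^{8d}$,
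\[
L_q(d,\lfloor\theta d\rfloor)\ge q^K/d!\,.
\]
In particular, for $\theta=1-\epsilon$ with $0<\epsilon\le1/6$, this holds with $K=\lfloor1/(6\epsilon)\rfloor$.
\end{theorem}
\begin{proof}
Take $(a,\ell)=(1,2)$, $(1,3)$ or $(K,2)$, respectively. Then $a(\ell-1)=K$, and $B$ equals $3$, $8$ or $6K-3$. In each case $\theta>B/(B+1)$. Put $\tau=\lfloor\theta d\rfloor$ and $M=\lfloor\tau/B\rfloor$. Then
\[
(B+1)M-K=\frac{B+1}{B}\,\theta d-O_K(1),
\]
which is at least $d$ when $d$ is large. Now apply Theorem~\ref{thm:lower}. For the last assertion, note that $K\le1/(6\epsilon)$ implies $6K-2<1/\epsilon$.
\end{proof}

So far the distance has been small compared with the length. Repeating the examples periodically over an extension field removes this restriction.

\begin{theorem}\label{thm:long}
Let $\theta$ and $K$ be as in Theorem~\ref{thm:theta}. There is an integer $d$, depending only on $\theta$ and $K$, with the following property. Let $q\ge d^{8d}$ and $m\ge1$, and put $N=q^m-1$ and $\delta=d/(q-1)$. Then, for every primitive element of $\F_{q^m}$,
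\[
L_{q^m}(\delta N,\lfloor\theta\delta N\rfloor)\ge\frac{q^K}{d!}\ge\frac{\delta^{-K}}{d!}\,.
\]
\end{theorem}
\begin{proof}
Choose $d$ by Theorem~\ref{thm:theta}. Let $\Gamma$ be the given primitive element, and put $\eta=N/(q-1)$. Then $\Gg=\Gamma^\eta$ is a primitive element of $\F_q$. If $f\in\F_q[X]$ has degree at most $q-1-d$, then $f(X^\eta)$ has degree at most $N-\eta d=N-\delta N$. Its value at $\Gamma^i$ is $f(\Gg^i)$. So writing a word $\eta$ times in succession maps $\mC_q(d)$ injectively into $\mC_{q^m}(\delta N)$. This operation multiplies every pair distance by $\eta$. Apply it to the center and the codewords given by Theorem~\ref{thm:theta}.
\end{proof}

\begin{rmk}
With $m$ fixed and $q\to\infty$, the codes in Theorem~\ref{thm:long} have distance $\Theta(N^{1-1/m})$ and lists of size $\Omega(N^{K/m})$. With $q$ fixed and $m\to\infty$, their rate tends to the constant $1-\delta$. So even among families of constant rate, no function of $\theta$ alone bounds the list size once $\theta>3/4$. For $\theta<2/3$, the list size is at most $2$ at every rate by Theorem~\ref{thm:small}.
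\end{rmk}

\begin{rmk}
We have not found the exact thresholds. The supremum of the $\theta$ for which $L_q(d,\lfloor\theta d\rfloor)=O_d(1)$ for every $d$ lies in $[2/3,\,3/4]$. The corresponding supremum for the bound $O_d(q)$ lies in $[7/10,\,8/9]$. We also do not know whether the factor $6^\tau$ in Theorem~\ref{thm:upper} can be replaced by a polynomial in $\tau$ when $\tau\le(1-\epsilon)d$.
\end{rmk}

\begin{thebibliography}{99}

\bibitem{AGG}
O. Alrabiah, R. Goyal and V. Guruswami, Combinatorial limitations of list-decoding Reed-Solomon codes, arXiv:2611.07607, 2026.

\bibitem{BKR}
E. Ben-Sasson, S. Kopparty and J. Radhakrishnan, Subspace polynomials and limits to list decoding of Reed-Solomon codes, {\it IEEE Transactions on Information Theory}, vol. 56, no. 1, pp. 113--120, 2010.

\bibitem{BCP}
J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang and K. Z. Zheng, Algorithmic list decoding of Reed-Solomon codes up to capacity, arXiv:2609.08005, 2026.

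\bibitem{BGM}
J. Brakensiek, S. Gopi and V. Makam, Generic Reed-Solomon codes achieve list-decoding capacity, {\it ACM Symposium on Theory of Computing}, 2023.

\bibitem{CM}
A. Cafure and G. Matera, Improved explicit estimates on the number of solutions of equations over a finite field, {\it Finite Fields and Their Applications}, vol. 12, no. 2, pp. 155--185, 2006.

\bibitem{CB}
Y. Cassuto and M. Blaum, Codes for symbol-pair read channels, {\it IEEE Transactions on Information Theory}, vol. 57, no. 12, pp. 8011--8020, 2011.

\bibitem{CZ}
Y. Chen and Z. Zhang, Explicit folded Reed-Solomon and multiplicity codes achieve relaxed generalized Singleton bounds, {\it ACM Symposium on Theory of Computing}, 2025.

\bibitem{GK}
V. Guruswami and S. Kopparty, Explicit subspace designs, {\it Combinatorica}, vol. 36, no. 2, pp. 161--185, 2016.

\bibitem{GR}
V. Guruswami and A. Rudra, Explicit codes achieving list decoding capacity: Error-correction with optimal redundancy, {\it IEEE Transactions on Information Theory}, vol. 54, no. 1, pp. 135--150, 2008.

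\bibitem{He}
J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, {\it Theoretical Computer Science}, vol. 24, no. 3, pp. 239--277, 1983.

\bibitem{HS}
J. Heintz and C.-P. Schnorr, Testing polynomials which are easy to compute, {\it ACM Symposium on Theory of Computing}, pp. 262--272, 1980.

\bibitem{Je}
F. G. Jeronimo, Algorithmic list decoding at capacity and optimal proximity gaps for Reed-Solomon codes, arXiv:2609.05870, 2026.

\bibitem{LXY}
S. Liu, C. Xing and C. Yuan, List decodability of symbol-pair codes, arXiv:1806.08992, 2018.

\bibitem{Mi}
G. Micheli, Constructions of locally recoverable codes which are optimal, {\it IEEE Transactions on Information Theory}, vol. 66, no. 1, pp. 167--175, 2020.

\bibitem{PV}
F. Parvaresh and A. Vardy, Correcting errors beyond the Guruswami-Sudan radius in polynomial time, {\it IEEE Symposium on Foundations of Computer Science}, pp. 285--294, 2005.

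\bibitem{RV}
R. M. Roth and P. O. Vontobel, List decoding of burst errors, arXiv:0808.2837, 2008.

\bibitem{ST}
C. Shangguan and I. Tamo, Combinatorial list-decoding of Reed-Solomon codes beyond the Johnson radius, arXiv:1911.01502, 2019.

\bibitem{Sr}
S. Srivastava, Improved list size for folded Reed-Solomon codes, {\it ACM-SIAM Symposium on Discrete Algorithms}, 2025.

\bibitem{Zhu}
M. Zhu, Superpolynomial lists for Reed-Solomon codes over binary extension fields, arXiv:2610.15815, 2026.

\end{thebibliography}
\end{document}
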